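\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}

\begin{document}

\title{When is linear extremile regression root $n$ consistent?\\
Sharp thresholds for supervised and semi-supervised learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear extremile regression has a $\sqrt n$-consistent estimator when all conditional quantiles follow a parametric linear model. We determine when such an estimator exists if only the extremile is linear. Let the conditional distribution function be $s$-H\"older in $d$ covariates, let the response have tail index at most $\gamma<1/2$, and let $n$ out of $n^\kappa$ observations be labeled. For a level $\tau>1/2$, put $r=\log(1/2)/\log\tau$. We prove that the critical smoothness is
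\[
d/\min\{4,\ 2\kappa(2-\gamma),\ 2r-2\gamma-1\},
\]
where the last entry is omitted when $r$ is an integer. Above this value we construct an asymptotically normal estimator, valid for every nondegenerate distribution of the covariates on the unit cube. Below it, no coefficient has a uniformly $\sqrt n$-consistent estimator. In particular, when the response is heavy-tailed, unlabeled data can be necessary for $\sqrt n$-consistency even though the linear model is correctly specified. For a working linear model we also find the supervised minimax exponent at every smoothness, and the semi-supervised exponent for $s\ge d/4$.
\end{abstract}

\section{Introduction}

Extremiles \citep{DGS19,DGS22} are least squares counterparts of quantiles, and they give coherent measures of tail risk. Let $F(\cdot|x)$ and $q_v(x)$ be the distribution function and the $v$th quantile of $Y$ given $X=x\in\mathbb R^d$. For $1/2<\tau<1$, the conditional extremile is
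\begin{equation}\label{def}
\xi_\tau(x)=\int_0^1q_v(x)\,rv^{r-1}\,dv=\int_{\mathbb R}\{\I(y\ge0)-F(y|x)^r\}\,dy,
\qquad r=\frac{\log(1/2)}{\log\tau}>1 .
\end{equation}
Levels below $1/2$ reduce to this case on replacing $Y$ by $-Y$, and $\tau=1/2$ gives the mean. With $\bar x=(1,x^\top)^\top$, the linear extremile regression model is
\begin{equation}\label{lin}
\xi_\tau(x)=\bar x^\top\beta_\tau .
\end{equation}

The least squares criterion for $\beta_\tau$ has weights that depend on the unknown $F$. \citet{JY23} pointed out that this is an obstacle to $\sqrt n$-consistency. They removed it by assuming $q_v(x)=\bar x^\top\alpha_0b(v)$ for all $v$, with known functions $b$; see also \citet{JYW25}. This assumption is much stronger than \eqref{lin}. For example, if $Y=\bar X^\top\beta+\sigma(X)e$ and the independent error $e$ has $\tau$-extremile zero, then \eqref{lin} holds for every positive $\sigma$, whereas the quantiles are linear only if $\sigma$ is. This leaves the original question: when can $\beta_\tau$ be estimated at rate $\sqrt n$ under \eqref{lin} itself?

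The closest answer is a sufficient condition. For regressions of weighted averages of quantiles, \citet{CLT22} apply least squares to an estimated first-order pseudo-response. The remainder is quadratic in the error of a preliminary estimator of $F$, so on a H\"older class of order $s$ this route needs $s>d/2$. The expected shortfall regression of \citet{LZH26} likewise starts from estimators converging faster than $n^{-1/4}$. For smooth quadratic functionals the critical smoothness is known to be $d/4$ \citep{BR88,RLTV08,NR18}, and one might expect the same value here. We show that this is false in general.

A second question is the value of unlabeled covariates. In semi-supervised (SS) linear regression and M-estimation \citep{CC18,SLZ23}, and in the extremile regression of \citet{JY23}, unlabeled data reduce the variance under misspecification and give no first-order gain under correct specification. In model \eqref{lin} they can decide whether the rate $\sqrt n$ is available at all.

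Our contributions are as follows.

(i) We find the critical smoothness for $\sqrt n$-consistent estimation in \eqref{lin}, for every level, dimension, tail index $\gamma<1/2$ and polynomial size of the unlabeled sample. It is discontinuous in the level at $\tau=2^{-1/2}$.

(ii) Above the critical smoothness, we construct an estimator that behaves as if the pseudo-responses were known. Neither $X$ nor $Y$ needs a density.

(iii) We identify the correctly specified models in which SS learning attains the rate $\sqrt n$ and supervised learning cannot, together with the critical size of the unlabeled sample.

(iv) When \eqref{lin} is a working model, we find the minimax exponent of supervised learning for all $s>0$, and that of SS learning for all $s\ge d/4$.

Several tools are borrowed. The pseudo-response is that of \citet{CLT22}. Independent undersmoothed fits are used as in \citet{NR18}, and Taylor expansions in independent fits as in \citet{KL23}. Our local weights are built from barycentric spanners \citep{AK08}, and analysed by a counting argument of the kind used for sample compression \citep{FW95}. The lower bounds use priors with matching moments \citep{LNS99}. A gap between integer and noninteger powers is known for norms of a density \citep{GL22}. The cost of an unknown rough design was discussed by \citet{RLTV08}. For a constant conditional variance it was established by \citet{AL26}, also by moment matching; see also \citet{DMRW26}. In that problem a rough design changes the slow rates but leaves the threshold at $d/4$.

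Section 2 introduces the model and its supervised learning. Section 3 treats SS learning and contains the general theorems. Section 4 concludes. The proofs are in the Appendix.

\section{Linear extremile regression without a quantile model}

\subsection{The model and the target parameter}

Let $X$ take values in $[0,1]^d$, with law $P_X$. Fix $\tau\in(1/2,1)$, $s,L,A>0$ and $\gamma\in[0,1/2)$.

\medskip
{\bf C1}: For every $y$, the function $F(y|\cdot)$ has partial derivatives of order $\lceil s\rceil-1$ on $[0,1]^d$, and these are H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

{\bf C2}: $P(|Y|>Au^{-\gamma}\mid X=x)\le u$ for all $x$ and all $0<u\le1$.

{\bf C3}: The smallest eigenvalue of $\Sigma=\E(\bar X\bar X^\top)$ is at least $c_0$. Here $c_0>0$ is fixed, and is at most half of the smallest eigenvalue under the uniform law.

\begin{remark}
Condition {\bf C2} means that $Y$ is bounded if $\gamma=0$. For $\gamma>0$ it allows Pareto tails with index $\gamma$, and $\gamma<1/2$ makes the variance finite. Condition {\bf C3} is the only restriction on $P_X$. We call the design \emph{regular} if $P_X$ has a density with values in $[1/2,2]$.
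\end{remark}

Let $\mathcal P$ be the class of laws satisfying {\bf C1}--{\bf C3}, and let $\mathcal P_0$ be the subclass in which \eqref{lin} holds. On $\mathcal P$ the target is
\[
\beta_\tau=\Sigma^{-1}\E\{\bar X\xi_\tau(X)\},
\]
the coefficient of the best linear approximation to $\xi_\tau$. It agrees with \eqref{lin} on $\mathcal P_0$. The infeasible pseudo-response is
\[
R=\xi_\tau(X)+\varepsilon,\qquad
\varepsilon=r\int_{\mathbb R}F(y|X)^{r-1}\{F(y|X)-\I(Y\le y)\}\,dy .
\]
We have $\E(\varepsilon|X)=0$ and $|\varepsilon|\le r\{|Y|+\E(|Y|\mid X)\}$. Thus $\E\varepsilon^2$ is bounded on $\mathcal P$.

\subsection{Supervised learning}\label{sec:est}

We observe $n$ independent copies of $(X,Y)$ and split them into two halves. Each half serves in turn as the training sample, and the functions built from it are evaluated on the other half. A bounded number of observations may be discarded to make all splits exact. Put $\vartheta=\min(1,2s/d)$ and fix a tuning constant $0<\alpha<\vartheta/4$.

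\medskip
{\bf Step 1: reduction to binary regressions.}
Let $\chi$ be a smooth function equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. For $t\ge0$ define
\[
\phi_-(t)=-\chi(t)t^r,\qquad \phi_+(t)=1-\{1-\chi(1-t)\}|1-t|^r .
\]
Then $1-t^r=\phi_-(t)+\phi_+(1-t)$ on $[0,1]$. Let $Z_y^+=\I(Y>y)$, $Z_y^-=\I(Y\le-y)$ and $f_y^\pm(x)=\E(Z_y^\pm|X=x)$. We suppress $y$ and the sign in $\phi$, $Z$ and $f$. By {\bf C2}, $f\le1/3$ for $y\ge2A$. Hence
\begin{equation}\label{red}
\xi_\tau=-2A+\sum_\pm\int_{-2A}^\infty\phi(f)\,dy,\qquad
R=-2A+\sum_\pm\int_{-2A}^\infty\{\phi(f)+\phi'(f)(Z-f)\}\,dy .
\end{equation}
Write
\[
\phi(t)=c_1t+c_2t^2+\psi(t),\qquad |\psi^{(j)}(t)|\le C_jt^{\rho-j}\quad(0<t\le2,\ j\ge0).
\]
For $\phi_+$ we take $(c_1,c_2,\rho)=(r,-r(r-1)/2,3)$. For $\phi_-$ we take $(0,0,r)$ if $r\ne2$, and $(0,-1,3)$ if $r=2$.

In the construction, $u$ ranges over the dyadic levels $1,1/2,1/4,\dots$. A smooth dyadic partition of unity gives $\psi=\sum_u\psi_u$ on $[0,1]$, where $\psi_u$ is supported in $[u/2,2u]$ and $|\psi_u^{(j)}|\le C_j'u^{\rho-j}$. Put
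\[
I_u=[-2A,A(u/2)^{-\gamma}],\qquad I_1'=I_1,\qquad I_u'=I_u\setminus I_{2u}\quad(u<1).
\]
These intervals have length $O(u^{-\gamma})$. By {\bf C2}, $f\le u$ for $y\in I_u'$, and $\psi_u(f)=\psi_u'(f)=0$ for $y$ to the right of $I_u$.

\medskip
{\bf Step 2: local weights.}
Append an independent uniform coordinate to each covariate. It is used only to split heavy cells, and we keep the notation $X$ and $P_X$. Let $M$ be the total number of observations, so that $M=n$ here, and let $j_0=\lceil\log_2M\rceil$. For $0\le j\le j_0$, the cells of generation $j$ are the dyadic cubes of side $2^{-j}$ in the original coordinates. Each of $j_0$ further generations halves every cell in the appended coordinate. The \emph{width} of a cell is the side of its cube. Let $D$ be the dimension of the space of polynomials of degree less than $s$ in the $d$ original coordinates.

Given a set $S$, an integer $m$ and points $X_1,\dots,X_k$, say that $x\in S$ is \emph{covered} in a cell $C\ni x$ if there are weights $w_i$, vanishing unless $X_i\in S\cap C$, such that
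\begin{equation}\label{cover}
\sum_iw_ip(X_i)=p(x)\ \text{ for all these polynomials }p,\qquad
\sum_i|w_i|\le D,\qquad\max_i|w_i|\le1/m .
\end{equation}
Take the finest cell in which $x$ is covered. Let $h(x)$ be its width, and let $(w_i(x))$ be the solution of \eqref{cover} in that cell with least Euclidean norm. If there is no such cell, or if $x\notin S$, put $w_i(x)=0$ and $h(x)=\infty$. Taylor's theorem and {\bf C1} give
\begin{equation}\label{bias}
\Big|\sum_iw_i(x)f(X_i)-f(x)\Big|\le C_0h(x)^s,\qquad C_0=1+DLd^s .
\end{equation}
We call $\sum_iw_i(x)Z_i$ the \emph{$(S,m)$-fit} of the responses $Z_i$.

\medskip
{\bf Step 3: the quadratic term.}
Let $u\ge1/n$ and $y\in I_u'$. From two disjoint training subsamples of size $\lfloor n/16\rfloor$, compute the fits $\hat f_1,\hat f_2$ with $S$ the whole space and $m=\lceil n^\alpha\rceil$. Let $\bar f$ be $\hat f_1$ truncated to $[0,u]$, and set
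\begin{equation}\label{UV}
U(x,z)=z\{\hat f_1(x)+\hat f_2(x)\}-\bar f(x)^2,\qquad V(x)=\bar f(x)^2-\hat f_1(x)\hat f_2(x).
\end{equation}

\medskip
{\bf Step 4: the remaining term.}
To estimate $\psi_u(f)$ we use only observations at which $f=O(u)$, since their variance is small. These are located recursively. Put $\Delta=n^{-s/(s+d)}$ and $K=\lceil6/\alpha\rceil$. Divide the labeled training sample into disjoint blocks of size $k\asymp n/\log n$, with $K+1$ blocks for each level $u\ge\Delta$.

Fix $y$, and let $S_1$ be the whole space. Given $S_u$, compute the $(S_u,\lceil n^\alpha/u\rceil)$-fits $\hat f_0,\dots,\hat f_K$ from the blocks of level $u$. Let $h_0,\dots,h_K$ be their widths, and define
\[
S_u'=\{x\in S_u:C_0\max_lh_l(x)^s\le u/4\},\qquad
S_{u/2}=\{x\in S_u':\hat f_0(x)\le3u/2\}.
\]
For a smooth function $g$, put
\begin{equation}\label{polar}
\mathcal Tg=\sum_{j=0}^K\frac{g^{(j)}(\hat f_0)}{j!}\binom Kj^{-1}
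\sum_{J\subset\{1,\dots,K\},\,|J|=j}\ \prod_{l\in J}(\hat f_l-\hat f_0).
\end{equation}
With $\Psi_z(t)=\psi_u(t)+\psi_u'(t)(z-t)$, let $T_u(x,z)=\I(x\in S_u')\,(\mathcal T\Psi_z)(x)$.

\medskip
Finally, define
\begin{equation}\label{Rhat}
\begin{split}
\hat R&=-2A+\sum_\pm\Big\{c_1\int_{-2A}^\infty Z\,dy+c_2\sum_{u\ge1/n}\int_{I_u'}U(X,Z)\,dy+\sum_{u\ge\Delta}\int_{I_u}T_u(X,Z)\,dy\Big\},\\
\hat V&=\sum_\pm c_2\sum_{u\ge1/n}\int_{I_u'}V(X)\,dy,\qquad
\hat\xi=-2A+\sum_\pm\sum_{u\ge1/n}\int_{I_u'}\phi(\bar f(X))\,dy .
\end{split}
\end{equation}
Let $\hat R_i,\hat V_i,\hat\xi_i$ be the values at observation $i$, computed from the half that does not contain it. The supervised estimator $\hat\beta_\tau$ is the least squares coefficient of $\hat R_i+\hat V_i$ on $\bar X_i$.

\subsection{Large sample properties}

We say that $n^{-a}$ is a \emph{lower rate} on a class $\mathcal Q$ if, for some $c>0$ and for \emph{each} coordinate $i\in\{0,\dots,d\}$,
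\[
\liminf_{n\to\infty}\ \inf_{\hat b}\ \sup_{P\in\mathcal Q}P(|\hat b-\beta_{\tau,i}|>cn^{-a})>0,
\]
where the infimum is over all estimators. The \emph{minimax exponent} on $\mathcal Q$ is $a^*$ if $n^{-a}$ is a lower rate for every $a>a^*$, and an error $O_p(n^{-a})$ is attainable uniformly on $\mathcal Q$ for every $a<a^*$. Put
\[
r^\circ=\begin{cases}r,&r\notin\mathbb N,\\ \infty,&r\in\mathbb N,\end{cases}
\qquad
s_1=\frac d{\min\{4-2\gamma,\ 2r^\circ-2\gamma-1\}},
\]
and let $\Omega_1=\E(\varepsilon^2\bar X\bar X^\top)$.

\begin{thm}\label{t21}
(a) If $s>s_1$ and $\alpha$ is small enough, then $\hat\beta_\tau$ is $\sqrt n$-consistent uniformly on $\mathcal P$. For every law in $\mathcal P_0$,
\[
\sqrt n(\hat\beta_\tau-\beta_\tau)\xrightarrow{L}\mathrm N(0,\Sigma^{-1}\Omega_1\Sigma^{-1}).
\]
(b) If $s<s_1$, then $n^{-a}$ is a lower rate on $\mathcal P_0$ for some $a<1/2$.
\end{thm}

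\begin{thm}\label{t22}
For every $s>0$, the minimax exponent of supervised learning on $\mathcal P$ is
\[
\min\Big\{\frac12,\ \frac{(2-\gamma)s}d,\ \frac{(r^\circ-\gamma)s}{s+d}\Big\}.
\]
It is unchanged if only regular designs are allowed. If $r<2$, it is also the minimax exponent on $\mathcal P_0$.
\end{thm}

\section{Semi-supervised learning}

\subsection{Data representation}

In addition to $\{(X_i,Y_i)\}_{i=1}^n$, we observe $N$ independent covariates $\{X_i\}_{i=n+1}^{n+N}$ from $P_X$. We assume that $M=n+N\asymp n^\kappa$ for a fixed $\kappa\ge1$. Supervised learning is the case $N=0$, $\kappa=1$.

\subsection{The semi-supervised estimator}\label{sec:ss}

Both samples are split into halves. Steps 1, 2 and 4 are unchanged. In Step 3, far in the tail, $Z$ has variance at most $u$. We can therefore afford to fit on a denser set of covariates in which most responses are missing, and this lowers the bias.

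Divide the training half into two equal parts. In each part, reserve $n/8$ labeled pairs, and keep only the covariates of the other observations. There are at least $M/8$ of these. For level $u$ put
\[
\pi=\max(u,n/M),\qquad k=\lfloor n/(16\pi)\rfloor .
\]
In each part, draw independent Bernoulli$(\pi)$ variables $B_1,\dots,B_k$. As the $i$th point, take the next reserved pair if $B_i=1$, and the next bare covariate if $B_i=0$. Let $\hat f_1,\hat f_2$ be the fits of the responses $B_iZ_i/\pi$ in the two parts, again with $S$ the whole space and $m=\lceil n^\alpha\rceil$. A fit is set to zero if the reserved pairs run out.

With \eqref{UV} and \eqref{Rhat} as before, and $\hat\Sigma=M^{-1}\sum_{i=1}^M\bar X_i\bar X_i^\top$, define
\begin{equation}\label{ss}
\tilde\beta_\tau=\hat\Sigma^{-1}\Big\{\frac1n\sum_{i=1}^n\bar X_i(\hat R_i-\hat\xi_i)+\frac1M\sum_{i=1}^M\bar X_i(\hat\xi_i+\hat V_i)\Big\}.
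\end{equation}
A generalized inverse is used if necessary. For $N=0$ this is $\hat\beta_\tau$.

\subsection{Large sample properties}

Define
\[
s_\kappa=\frac d{\min\{4,\ 2\kappa(2-\gamma),\ 2r^\circ-2\gamma-1\}},\qquad
a_\kappa=\min\Big\{\frac{2s}d,\ \frac{\kappa(2-\gamma)s}d,\ \frac{(r^\circ-\gamma)s}{s+d}\Big\}.
\]
Then $s>s_\kappa$ if and only if $a_\kappa>1/2$. Let $\Omega_2=\E[\{\xi_\tau(X)-\bar X^\top\beta_\tau\}^2\bar X\bar X^\top]$, which vanishes on $\mathcal P_0$.

\begin{thm}\label{t31}
(a) If $s>s_\kappa$ and $\alpha$ is small enough, then, uniformly on $\mathcal P$,
\[
\tilde\beta_\tau-\beta_\tau=\Sigma^{-1}\Big[\frac1n\sum_{i=1}^n\bar X_i\varepsilon_i+\frac1M\sum_{i=1}^M\bar X_i\{\xi_\tau(X_i)-\bar X_i^\top\beta_\tau\}\Big]+o_p(n^{-1/2}).
\]
If also $n/M\to\pi_0$, then
$\sqrt n(\tilde\beta_\tau-\beta_\tau)\xrightarrow{L}\mathrm N(0,\Sigma^{-1}(\Omega_1+\pi_0\Omega_2)\Sigma^{-1})$.

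(b) Let $s\le s_\kappa$, and suppose that
\begin{equation}\label{range}
\kappa=1,\qquad\text{or}\qquad s\ge d/4,\qquad\text{or}\qquad r<2 .
\end{equation}
Then $\tilde\beta_\tau-\beta_\tau=O_p(n^{-a_\kappa+3\alpha})$ uniformly on $\mathcal P$.
\end{thm}

\begin{thm}\label{t32}
The following statements hold for estimators that use both samples.

(a) If $s<s_\kappa$, then $n^{-a}$ is a lower rate on $\mathcal P_0$ for some $a<1/2$. If $r\ge1+\gamma$, this remains true when only regular designs are allowed.

(b) If $a>\min\{1/2,\ \kappa(2-\gamma)s/d,\ (r^\circ-\gamma)s/(s+d)\}$, then $n^{-a}$ is a lower rate on $\mathcal P$, even when only regular designs are allowed.

(c) If $a>\min\{1/2,\ (r^\circ-\gamma)s/(s+d)\}$, then $n^{-a}$ is a lower rate on $\mathcal P_0$.
\end{thm}

Thus $s_\kappa$ is the critical smoothness on both $\mathcal P_0$ and $\mathcal P$. Under \eqref{range}, the entry $2s/d$ does not affect $\min(1/2,a_\kappa)$, so this number is the minimax exponent on $\mathcal P$. For $r<2$ we have $a_\kappa=(r-\gamma)s/(s+d)$, and the same exponent holds on $\mathcal P_0$. Taking $N=0$ gives Theorems \ref{t21} and \ref{t22}.

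\begin{remark}
The three entries of $s_\kappa$ have different sources. The first comes from the curvature of $F\mapsto F^r$ in the bulk of the distribution. The second comes from tail probabilities of size $u$, which act on a range of responses of length $u^{-\gamma}$ and so have a quadratic effect $u^{2-\gamma}$. This effect can be confounded with oscillations of the design density at scales below $M^{-1/d}$. The third comes from the singularity of $F^r$ at zero, which is absent for integer $r$.
\end{remark}

\subsection{Comparison between supervised learning and semi-supervised learning}

Unlabeled data lower the critical smoothness exactly when $\gamma>0$ and either $r=2$ or $r>5/2$. The last condition is $\tau>2^{-2/5}\approx0.758$, which covers the levels used in risk measurement. Suppose that one of these cases holds and that
\[
\frac d{\min\{4,\ 2r^\circ-2\gamma-1\}}<s<\frac d{4-2\gamma}.
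\]
Then no supervised estimator is uniformly $\sqrt n$-consistent on $\mathcal P_0$, even for regular designs. The critical size of the unlabeled sample is
\[
N=n^{d/\{2s(2-\gamma)\}} :
\]
every larger power of $n$ gives $\sqrt n$-consistency, and no smaller power does. For example, with $\tau=0.9$, $d=7$, $s=2$ and $\gamma=1/3$, the critical size is $n^{21/20}$. Table \ref{tab} gives further values of the threshold.

\begin{table}[htp]
\centering
\caption{The critical ratio $s_\kappa/d$.}\label{tab}
\medskip
\begin{tabular}{l|ccccc}
\hline
&$\tau=0.6$&$\tau=0.7$&$\tau=2^{-1/2}$&$\tau=0.75$&$\tau=0.9$\\
\hline
$\gamma=0$, any $\kappa$&0.58&0.35&0.25&0.26&0.25\\
$\gamma=1/3$, $\kappa=1$&0.95&0.45&0.30&0.32&0.30\\
$\gamma=1/3$, $\kappa\ge6/5$&0.95&0.45&0.25&0.32&0.25\\
\hline
\end{tabular}
\end{table}

\subsection{Estimation of covariance}

Put
\[
\hat\Omega_1=\frac1n\sum_{i=1}^n(\hat R_i-\hat\xi_i)^2\bar X_i\bar X_i^\top,\qquad
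\hat\Omega_2=\frac1M\sum_{i=1}^M(\hat\xi_i-\bar X_i^\top\tilde\beta_\tau)^2\bar X_i\bar X_i^\top .
\]
By \eqref{L2} below, $\hat R$ and $\hat\xi$ converge in mean square to $R$ and $\xi_\tau$. The Cauchy--Schwarz inequality and the law of large numbers then show that $\hat\Sigma^{-1}\{\hat\Omega_1+(n/M)\hat\Omega_2\}\hat\Sigma^{-1}$ is consistent for the covariance in Theorem \ref{t31}(a).

\section{Conclusion}

A parametric quantile model is not needed for $\sqrt n$-consistent linear extremile regression. Smoothness of order above $s_\kappa$ suffices, and smoothness of lower order does not. The threshold depends on the level and on the tail index, and with heavy tails it also depends on the number of unlabeled observations.

We have not decided whether $\sqrt n$-consistency holds at $s=s_\kappa$, and the exponents determine rates only up to factors $n^{o(1)}$. Below the threshold, we have not found the exponent on $\mathcal P_0$ for $r\ge2$, or on $\mathcal P$ outside \eqref{range}. For $r<1+\gamma$, our sharp lower bound on $\mathcal P_0$ uses a lattice design. The estimator uses the constants in {\bf C1} and {\bf C2} and is designed to prove attainability; a practical adaptive version remains to be developed.

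\appendix
\section{Proof of Theorem \ref{t31}}

Constants in $\lesssim$, and the positive constants $c$, do not depend on $n,u,y$ or $P\in\mathcal P$. We write $\|W\|_2=(\E W^2)^{1/2}$, where the expectation covers the training sample and an independent copy of $(X,Y)$. An event, or a set of covariate values, is \emph{negligible} if its probability is $O(e^{-n^c})$. For fixed $y$ and $u$, all the statistics in Steps 3 and 4 are bounded by a fixed power of $n$. Negligible events and sets therefore do not affect the bounds below.

\begin{lem}\label{lw}
Let $S$ be fixed, let $m\ge n^\alpha$, and let $X_1,\dots,X_k$ be independent with law $P_X$, where $k\le M$. Outside a negligible event, for all $t,u\in(0,1]$,
\begin{align}
P_X\{x\in S:h(x)>t\}&\lesssim(m/k)t^{-d},\label{w1}\\
\int_S\min(1,h^s/u)^2\,dP_X&\lesssim(mu^{-d/s}/k)^\vartheta\log n,\label{w2}\\
\max_i\int|w_i|\,dP_X&\lesssim(\log n)/k .\label{w3}
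\end{align}
\end{lem}

\begin{proof}
For a cell $C$, let $\mu_C$ be the $P_X$-mass of the points of $S\cap C$ that are not covered in $C$. We claim that
\begin{equation}\label{ghost}
\E\mu_C^m\le(2Dm/k)^m .
\end{equation}
Add $m$ independent points to the sample, and represent each of the $k+m$ points by its vector of monomials in $\mathbb R^D$. From the points in $S\cap C$, select $2m$ disjoint groups in succession, stopping if no points are left. Each group is a basis of maximal volume for the span of the points that remain at that stage. At most $2Dm$ points are selected. By Cramer's rule, every unselected point of $S\cap C$ is a linear combination of each group, with coefficients in $[-1,1]$.

Call a set of $m$ indices bad if its points all lie in $S\cap C$ and none is covered in $C$ by the other $k$ points. Any set of $m$ indices is disjoint from at least $m$ of the $2m$ groups. If it contains an unselected point of $S\cap C$, averaging the representations of that point over $m$ such groups gives \eqref{cover}. So a bad set contains only selected points. By exchangeability, $\E\mu_C^m\le\binom{2Dm}m/\binom{k+m}m$, which gives \eqref{ghost}.

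Markov's inequality gives $P(\mu_C>4Dm/k)\le2^{-m}$. The number of cells is polynomial in $n$, so outside a negligible event $\mu_C\le4Dm/k$ for all $C$.

A point covered in a cell is covered in its parent. Summing over the cells of one generation therefore proves \eqref{w1} for $t\ge2^{-j_0}$. For smaller $t$, the right side of \eqref{w1} is at least one.

For \eqref{w2}, put $z=mu^{-d/s}/k$ and use $\min(1,b)\le b^\vartheta$. By \eqref{w1}, the set $\{h>u^{1/s}\}$ contributes $O(z^\vartheta)$. Each of the $O(\log n)$ possible values $h\le u^{1/s}$ contributes $O\{z^\vartheta(h^s/u)^{2-\vartheta d/s}\}$, and $\vartheta d/s\le2$.

For \eqref{w3}, consider the points whose finest covering cell is $C$. If $C$ has children, these points are not covered in them, so their mass is $O(m/k)$. Otherwise $P_X(C)\le2^{-j_0}\le m/k$. Since $|w_i|\le1/m$ and $X_i$ lies in $2j_0+1$ cells, \eqref{w3} follows.
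\end{proof}

\begin{lem}\label{lv}
Let $\eta_l(x)=\sum_iw_{li}(x)e_{li}$. Suppose that the weights are nonrandom and satisfy \eqref{w3} and the two inequalities in \eqref{cover}. Suppose that the $e_{li}$ are independent and centered, with variance at most $v$ whenever $w_{li}\not\equiv0$. Then $\E\eta_l(x)^2\le Dv/m$. For a nonempty set $J$ of bounded size and a nonrandom function $g$,
\[
\E\Big(\int g\prod_{l\in J}\eta_l\,dP_X\Big)^2\lesssim\frac{v\log n}k\Big(\frac vm\Big)^{|J|-1}\int g^2\,dP_X .
\]
\end{lem}

\begin{proof}
The first bound follows from $\sum_iw_{li}^2\le D/m$. For any function $g_1$, the Cauchy--Schwarz inequality gives
\[
\sum_i\Big(\int w_{li}g_1\,dP_X\Big)^2\le\sum_i\int|w_{li}|\,dP_X\int|w_{li}|g_1^2\,dP_X\lesssim\frac{\log n}k\int g_1^2\,dP_X .
\]
Choose $l\in J$, condition on the other factors, and apply this with $g_1=g\prod_{l'\in J\setminus\{l\}}\eta_{l'}$. Then use independence and the first bound.
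\end{proof}

In the next two lemmas, $\bar x_j$ is any coordinate of $\bar x$.

\begin{lem}\label{lt}
For $u\ge\Delta$, put $\omega_u=\min\{1,n^{2\alpha}(nu^{1+d/s})^{-\vartheta}\}$ and $\sigma_u=u^{\rho-1/2}(\omega_u+n^{-\alpha})^{1/2}$. Then
\begin{gather*}
\Big\|\int\bar x_j\{T_u(x,f(x))-\psi_u(f(x))\}\,dP_X(x)\Big\|_2\lesssim u^\rho\omega_u+\frac{\sigma_u\log n}{\sqrt n},\\
\|T_u(X,Z)-\Psi_Z(f(X))\|_2\lesssim\sigma_u .
\end{gather*}
\end{lem}

\begin{proof}
{\bf The recursive sets.} At level $u$ write $\hat f_l=f+b_l+\eta_l$, where $\eta_l=\sum_iw_{li}\{Z_i-f(X_i)\}$. Call $x\in S_u$ \emph{exceptional} at this level if $|\eta_0(x)|>un^{-\alpha/3}$.

If $x\in S_u'$ is not exceptional, then \eqref{bias} gives $|\hat f_0(x)-f(x)|\le u/2$ for large $n$. For such $x$, we have $f(x)\le2u$ if $x\in S_{u/2}$, and $f(x)>u$ otherwise. Hence, apart from points exceptional at an earlier level,
\begin{equation}\label{inv}
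f\le4u\ \text{ on }S_u,\qquad f>2u\ \text{ on }\bigcup_{u'>u}(S_{u'}'\setminus S_{u'/2}).
\end{equation}

Say that a level fails if Lemma \ref{lw} fails for one of its blocks, if one of its sample points is exceptional at an earlier level, or if its exceptional set has mass greater than $\exp(-n^{\alpha/4})$. Given no earlier failure, the first two events are negligible, because the blocks are fresh. Outside them, condition on the covariates. By \eqref{inv}, $\eta_0(x)$ has variance at most $4Du^2n^{-\alpha}$, and its summands are bounded by $un^{-\alpha}$. Bernstein's inequality shows that $x$ is exceptional with probability at most $2\exp(-cn^{\alpha/3})$. By Fubini's theorem and Markov's inequality, the third event is also negligible.

There are $O(\log n)$ levels. We may thus assume that no level $u'\ge u$ fails, and ignore their exceptional points. We condition on the earlier blocks, on block $0$ of level $u$, and on the covariates of its blocks $1,\dots,K$. These determine the event just assumed. Lemma \ref{lv} then applies to $\eta_1,\dots,\eta_K$ with $v=4u$ and $v/m\le4u^2n^{-\alpha}$.

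Call the points of $\bigcup_{u'\ge u}(S_{u'}\setminus S_{u'}')$ \emph{lost}. Put $\zeta=\max_lh_l^s/u$ on $S_u'$, $\zeta=1$ at lost points, and $\zeta=0$ elsewhere. By \eqref{w1} and a geometric sum, the lost points have mass $O(n^\alpha u^{-1-d/s}/k)$. Together with \eqref{w2}, this gives
\begin{equation}\label{zeta}
\int\zeta^2\,dP_X\lesssim\omega_u .
\end{equation}
Outside $S_u'$ we have $T_u=0$. At such a point, $\Psi_z(f)=0$ by \eqref{inv} unless the point is lost. At a lost point, $|\psi_u(f)|\lesssim u^\rho$ and $\E\{\Psi_Z(f)^2|X\}\lesssim u^{2\rho-1}$. So the complement of $S_u'$ contributes within both of the stated bounds.

{\bf Expansion on $S_u'$.} Here $|b_l|\lesssim u\zeta$ and $|\hat f_0-f|\lesssim u(\zeta+n^{-\alpha/3})$. By the choice of $K$,
\[
|(\hat f_0-f)/u|^K\lesssim\zeta^2+n^{-2}.
\]
Suppose that $|g^{(i)}|\lesssim u^{\nu-i}$ for $i\le K+1$, and let $p$ be the Taylor polynomial of $g$ of degree $K$ at $\hat f_0$. Then
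\[
|p^{(i)}(f)-g^{(i)}(f)|\lesssim u^{\nu-i}|(\hat f_0-f)/u|^{K+1-i}\qquad(i\le K).
\]
As a function of $(\hat f_1,\dots,\hat f_K)$, expression \eqref{polar} is the unique symmetric multi-affine function that equals $p$ on the diagonal. It can therefore be recentered at $f$:
\[
\mathcal Tg=\sum_{i=0}^K\frac{p^{(i)}(f)}{i!}\binom Ki^{-1}\sum_{|J|=i}\prod_{l\in J}(b_l+\eta_l)=\sum_Jc_J\prod_{l\in J}\eta_l .
\]
The coefficients are conditionally nonrandom, and they satisfy $|c_J|\lesssim u^{\nu-|J|}$ and
\begin{equation}\label{coef}
c_\emptyset=g(f)+\frac{g'(f)}K\sum_{l=1}^Kb_l+O\{u^\nu(\zeta^2+n^{-2})\},\qquad
c_{\{l\}}=\frac{g'(f)}K+O\{u^{\nu-1}(\zeta+n^{-2})\}.
\end{equation}

First take $g=\Psi_{f(x)}$. Since $f(x)\le4u$, we may take $\nu=\rho$. Also $g(f)=\psi_u(f)$ and $g'(f)=0$. By \eqref{zeta} and $\omega_u\ge1/n$, the integral of $|c_\emptyset-\psi_u(f)|$ is $O(u^\rho\omega_u)$. By Lemma \ref{lv}, the other integrated terms have second moments of order at most
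\[
\frac{\log^2n}n\,u^{2\rho-1}\omega_u\quad(|J|=1),\qquad
\frac{\log^2n}n\,u^{2\rho-1}n^{-\alpha}\quad(|J|\ge2).
\]
This proves the first assertion.

For the second, note that $\mathcal T\Psi_Z=\mathcal T\Psi_f+(Z-f)\mathcal T\psi_u'$. By \eqref{coef}, the conditional mean square of $\mathcal Tg-g(f)$ at a point is $O\{u^{2\nu}(\zeta^2+n^{-\alpha})\}$. Apply this to $\Psi_f$ with $\nu=\rho$, and to $\psi_u'$ with $\nu=\rho-1$. Then use $\mathrm{Var}(Z|X)\le4u$ and \eqref{zeta}.
\end{proof}

\begin{lem}\label{lq}
Let $u\ge1/n$ and $y\in I_u'$. Take $k$ as in Section \ref{sec:ss}, and put $\omega_u'=\min\{1,n^{2\alpha}(ku^{d/s})^{-\vartheta}\}$. Then
\begin{gather*}
\Big\|\int\bar x_j\{U(x,f(x))+V(x)-f(x)^2\}\,dP_X(x)\Big\|_2\lesssim u^2\omega_u'+(un^{-1-\alpha}\log n)^{1/2},\\
\|U(X,Z)-2Zf+f^2\|_2^2\lesssim un^{-\alpha},\qquad
\|V\|_2^2\lesssim\frac Mn\,un^{-\alpha},\qquad
\|\bar f-f\|_2^2\lesssim un^{-\alpha/2}.
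\end{gather*}
\end{lem}

\begin{proof}
Since $k\pi\le n/16$, running out of reserved pairs is negligible, and we may suppose that their supply is unlimited. The covariates of each fit are then independent with law $P_X$, and independent of the $B_i$. Condition on these covariates, but not on the $B_i$, and assume the conclusions of Lemma \ref{lw}. The responses $B_iZ_i/\pi$ are independent, with means $f(X_i)$ and variances at most $v=u/\pi\le1$.

Write $e_l=\hat f_l-f=b_l+\eta_l$, where $b_l$ is the conditional mean. By \eqref{bias} and $f\le u$, we have $|b_l|\lesssim\min(u,h_l^s)$. Since $k\gtrsim n$ and $\vartheta d/s\le2$, \eqref{w2} gives
\[
\int b_l^2\,dP_X\lesssim u^2\omega_u'\lesssim n^{-\alpha}.
\]
Hence also $\|e_l\|_2^2\lesssim n^{-\alpha}$.

Now $U(x,f)+V-f^2=-e_1e_2$. The term $b_1b_2$ contributes $O(u^2\omega_u')$. Lemma \ref{lv} bounds the other three terms as required, because $v/k\asymp u/n$ and $v/m\le n^{-\alpha}$. This proves the first assertion.

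For the others, use
\[
U-2Zf+f^2=Z(e_1+e_2)-(\bar f^2-f^2),\qquad V=(\bar f^2-f^2)-f(e_1+e_2)-e_1e_2 ,
\]
together with $\E(Z^2|X)\le u$, $|\bar f-f|\le\min(u,|e_1|)$ and $|\bar f^2-f^2|\le2u|e_1|$. For the term $e_1e_2$, the factors are conditionally independent, and the conditional mean of $e_1(x)^2$ is $O(u^2+v)=O(uM/n)$ at every $x$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t31}.}
Condition \eqref{range} holds in both parts, since $s_\kappa\ge d/4$. We integrate Lemmas \ref{lt} and \ref{lq} over $y$ and sum over $u$, using Minkowski's inequality. No independence between different $y$, $u$ or signs is needed.

{\bf Stochastic terms.} Since $\gamma<1/2$, we have $\sum_uu^{1/2-\gamma}<\infty$. Also $\rho-1/2-\gamma>0$, and for a small $c'>0$ we have $\omega_u\le n^{-\alpha}$ whenever $u\ge n^{-c'}$. Splitting the sum at $n^{-c'}$ gives $\log n\sum_uu^{-\gamma}\sigma_u\lesssim n^{-c}$.

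Compare \eqref{Rhat} with \eqref{red}. The omitted levels contribute $O(\Delta^{\rho-\gamma}+n^{-1})$ to the mean of $R$, and $O(n^{-c})$ to $R$ and $\xi_\tau$ in the norm $\|\cdot\|_2$. Since $\phi$ is Lipschitz on $[0,1]$, the two lemmas give
\begin{equation}\label{L2}
\|\hat R-R\|_2+\|\hat\xi-\xi_\tau\|_2+(n/M)^{1/2}\|\hat V\|_2\lesssim n^{-c}.
\end{equation}

{\bf Bias terms.} A power of $u$ is largest at an endpoint of $[\Delta,1]$, and $n\Delta^{1+d/s}=1$. Thus
\[
\sum_{u\ge\Delta}u^{\rho-\gamma}\omega_u\lesssim n^{3\alpha}(n^{-\vartheta}+\Delta^{\rho-\gamma}).
\]
Here $\rho\ge3$, unless $\rho=r$ is not an integer. Similarly, for $0<u\le1$ and $k\ge1$,
\begin{equation}\label{qb}
u^{2-\gamma}\min\{1,(ku^{d/s})^{-\vartheta}\}\le k^{-\vartheta}+k^{-(2-\gamma)s/d}.
\end{equation}
If $\kappa=1$ or $r<2$, we use \eqref{qb} with $k\gtrsim n$, and note that $(2-\gamma)s/d\ge a_\kappa$. If $s\ge d/4$, we use \eqref{qb} at the levels where $k\asymp M$. At the other levels $k\asymp n/u$, and the left side of \eqref{qb} is at most of order
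\[
n^{-\vartheta}u^{(2-\vartheta d/s)+(\vartheta-\gamma)}\le n^{-\vartheta},
\]
because $\vartheta\ge1/2>\gamma$. In all cases, $\sum_{u\ge1/n}u^{2-\gamma}\omega_u'\lesssim n^{3\alpha-\min(1,a_\kappa)}$.

Let $P$ denote integration over a new observation with the training sample fixed. Since $U$ and $T_u$ are affine in $z$, we have shown that
\begin{equation}\label{mean}
\|P\{\bar X_j(\hat R+\hat V-R)\}\|_2\lesssim n^{3\alpha-a'}+n^{-1/2-c},\qquad
a'=\min\Big\{1,\ a_\kappa,\ \frac{(3-\gamma)s}{s+d}\Big\}.
\end{equation}
As $3-\gamma>5/2$, we have $(3-\gamma)s/(s+d)>\min(1/2,2s/d)$. Hence $a'>1/2$ if $a_\kappa>1/2$, and $a'=a_\kappa$ otherwise.

{\bf The expansion.} Let $P_n$ and $P_M$ be the averages over the labeled observations and over all observations of one evaluation half. The expression in braces in \eqref{ss} is the average, over the two halves, of $P_n(\bar X\varepsilon)+P_M(\bar X\xi_\tau)$ plus the remainder
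\[
P\{\bar X(\hat R+\hat V-R)\}+(P_n-P)\{\bar X(\hat R-R-\hat\xi+\xi_\tau)\}+(P_M-P)\{\bar X(\hat\xi-\xi_\tau+\hat V)\}.
\]
The first term is bounded by \eqref{mean}. Conditioning on the training half and using \eqref{L2}, the other two are $O_p(n^{-1/2-c})$. Finally, $\hat\Sigma=\Sigma+O_p(M^{-1/2})$ uniformly on $\mathcal P$. This proves (b), and it proves the expansion in (a) when $3\alpha<a'-1/2$. The two sums in that expansion are centered and uncorrelated, so the central limit theorem gives the stated limit. \qed

\section{Proof of Theorem \ref{t32}}

We construct pairs of priors that separate a given coefficient, although the two mixture laws of the data merge. In this appendix $\alpha$, $K$ and $u$ are new parameters, unrelated to the estimator.

\begin{lem}\label{lp}
Let $\mathsf m$ be a finite measure. Consider two priors on uniformly bounded functions $g$ with $g\ge-3/4$ and $\|g\|_{L^2(\mathsf m)}\le1$. Let $H$ be the Hellinger distance between the corresponding mixtures of Poisson processes with intensity $(1+g)\mathsf m$. Put
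\[
\mathcal D=\sum_{k\ge1}\frac1{k!}\|\E_0g^{\otimes k}-\E_1g^{\otimes k}\|^2_{L^2(\mathsf m^k)}.
\]
Then $H^2\le z\mathcal D+C_qz^{-q}$ for all $z,q\ge1$.
\end{lem}

\begin{proof}
Let $\Pi$ be the Poisson law with intensity $\mathsf m$, and let $\mathcal L_g$ be the likelihood ratio with respect to $\Pi$. The exponential formula gives
\[
\int\mathcal L_g\mathcal L_{g'}\,d\Pi=e^{\langle g,g'\rangle},\qquad
\int\mathcal L_g^{-q}\,d\Pi=\exp\int\{(1+g)^{-q}-1+qg\}\,d\mathsf m\le C_q .
\]
By the first identity, the mixture likelihoods satisfy $\int(\bar{\mathcal L}_0-\bar{\mathcal L}_1)^2d\Pi=\mathcal D$. By the second and Jensen's inequality, $\Pi(\bar{\mathcal L}_0<1/z)\le C_qz^{-q}$. The integrand $(\bar{\mathcal L}_0^{1/2}-\bar{\mathcal L}_1^{1/2})^2$ is at most $z(\bar{\mathcal L}_0-\bar{\mathcal L}_1)^2$ where either likelihood is at least $1/z$. Elsewhere it is at most one.
\end{proof}

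Put $G(z)=1-(1-z)^r$. By \eqref{def},
\[
\xi_\tau(x)=\int_0^\infty G\{P(Y>y|X=x)\}\,dy-\int_{-\infty}^0F(y|x)^r\,dy .
\]
Fix a coordinate $i$. Take $X$ uniform and $Y\in\{0,A\}$, with $P(Y=A|X=x)=G^{-1}(1/2+b\bar x_i)$. For small $c$, the two-point argument with $b\in\{0,cn^{-1/2}\}$ shows that $n^{-1/2}$ is a lower rate on $\mathcal P_0$ with a regular design. It remains to consider exponents $a<1/2$.

\subsection{Three constructions}

Each construction uses an amplitude $u$ and a side length $\ell$, with $1/\ell$ an integer, chosen as follows.
\[
\begin{array}{c|l|l|l}
&\text{range of }a&\text{amplitude}&\text{side length}\\ \hline
\text{I}\ (r\notin\mathbb N)&(r-\gamma)s/(s+d)<a<1/2&u^{r-\gamma}=n^{-a}&nu\ell^d\asymp n^{-\alpha}\\
\text{II}&\kappa(2-\gamma)s/d<a<1/2&u^{2-\gamma}=n^{-a}&M\ell^d\asymp n^{-\alpha}\\
\text{III}&2s/d<a<1/2&u^2=n^{-a}&n\ell^d\asymp n^{-\alpha}
\end{array}
\]
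Put $\lambda=n^{-\alpha}$. In each case, if $\alpha>0$ is small enough, then
\begin{equation}\label{small}
u=o\{(\lambda\ell)^s\},\qquad \ell+u+n^{-a}\lesssim\lambda .
\end{equation}
The same $\alpha$ can be chosen to work for all larger $a<1/2$. Let $K$ be a large fixed integer, so that in particular $\ell^{-d}n^{-\alpha K}\le n^{-1}$ and $nu^K\to0$.

Divide $[0,1]^d$ into cubes of side $\ell$ with centres $x_j$. The \emph{core} of a cube is the concentric cube of side $(1-\lambda)\ell$. Let $\varphi_j$ be smooth, with values in $[0,1]$, equal to one on the $j$th core and supported inside the $j$th cube. We take its derivatives of order $k$ to be $O\{(\lambda\ell)^{-k}\}$.

Let $\theta(x)=0$ under hypothesis $H_0$, and $\theta(x)=\theta_*\bar x_i$ under $H_1$, where $\theta_*>0$ is a small constant. Each construction specifies laws $\nu_\theta$, $0\le\theta\le\theta_*$, of a pair $(p,t)\in[3/4,5/4]\times[-1/4,1/4]$. Draw $(p_j,t_j)\sim\nu_{\theta(x_j)}$ independently, and put $t(x)=\sum_jt_j\varphi_j(x)$. Let $p(x)=p_j$ on the $j$th cube. Unless stated otherwise, $X$ has density proportional to $p(x)$, which is a regular design.

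Let $c>0$ be small, and put $\Lambda=cu^{-\gamma}$ and $\Lambda_0=cu_0^{-\gamma}$. Unless stated otherwise, $u_0=1/4$. In all three constructions,
\[
P(Y>y|X=x)=\mu(x)\qquad(0\le y<\Lambda_0),
\]
where $\mu(x)=u_0\{1+o(1)\}$ is chosen later. The function $F(\cdot|x)$ is a step function. It equals zero to the left, and one to the right, of the intervals on which we specify it.

\medskip
{\bf Construction I.} Divide $[-K^2\Lambda,0)$ into $K^2$ consecutive intervals of length $\Lambda$. On the $l$th interval put $F(y|x)=u\{l+t(x)\}$. Let
\[
\delta=\Lambda u^r,\qquad Q(t)=Q_n(t)=\sum_{l=1}^{K^2}(l+t)^r .
\]
We claim that the functions $t^bQ(t)^{b'}$, $0\le b,b'\le K^2$, are linearly independent on $[-1/4,1/4]$. Otherwise, $Q$ is a root of a nonzero polynomial of degree at most $K^2$ whose coefficients are polynomials in $t$. Continue this identity analytically along a loop around the single branch point $-l$. It follows that $Q(t)+(e^{2\pi\mathrm ir}-1)(l+t)^r$ is also a root. Since $r\notin\mathbb N$, this gives $K^2+1$ distinct roots for every $t$ near zero, a contradiction.

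Take $p=1$, and let $t$ be uniform under $\nu_0$. By linear independence, the span of these functions contains a unique signed density $d\nu_\theta/d\nu_0$ such that
\[
\int t^bQ^{b'}\,d\nu_\theta=\int t^b(Q+\theta)^{b'}\,d\nu_0\qquad(0\le b,b'\le K^2).
\]
It integrates to one and tends uniformly to one as $\theta\to0$. It is therefore a probability density for $\theta\le\theta_*$. By the binomial theorem, the joint moments of $(t,Q(t)-\theta)$ under $\nu_\theta$, up to degree $K^2$, do not depend on $\theta$.

\medskip
{\bf Construction II.} On the two consecutive intervals of length $\Lambda$ starting at $\Lambda_0$, let $P(Y>y|X=x)$ equal $u\{2+t(x)\}$ and $u\{1-t(x)\}$. The terms linear in $ut$ cancel, and
\[
\Lambda\big[G\{u(2+t)\}+G\{u(1-t)\}-G(2u)-G(u)\big]=-\delta Q_n(t),
\]
where $\delta=r(r-1)\Lambda u^2$, $Q_n=Q+O(u)$ and $Q(t)=t+t^2$.

Put $z=pt$. Under $\nu_0$, let $(p,z)$ be uniform on $[3/4,5/4]\times[-1/8,1/8]$. Let $W$ be the residual of $z^2/p$ after projection in $L^2(\nu_0)$ on the polynomials in $(p,z)$ of degree at most $K$. It is bounded and not identically zero. Set $d\nu_\theta/d\nu_0=1+\theta W/\int W^2d\nu_0$. The moments of $(p,z)$ up to degree $K$ do not depend on $\theta$. The mean of $pQ(t)=z+z^2/p$ increases by exactly $\theta$.

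\medskip
{\bf Construction III.} On the two consecutive intervals of length $c$ starting at $\Lambda_0$, let $P(Y>y|X=x)$ equal $1/8+ut(x)$ and $1/16-c'ut(x)$, where $c'=G'(1/8)/G'(1/16)$. The linear terms again cancel. Since $G''<0$, these intervals contribute a constant minus $\delta Q_n(t(x))$ to the extremile, where $\delta\asymp u^2$, $Q_n=Q+O(u)$ and $Q(t)=t^2$. Under $\nu_\theta$, let $p=1$ and $t=\pm\sqrt\theta$ with equal probabilities.

\medskip
In all three cases, $\delta\asymp n^{-a}$ and each derivative of $Q_n$ is bounded uniformly in $n$. For a nonrandom $\xi_0$ common to both hypotheses, and a constant $q_0$ that does not depend on $\theta$,
\begin{gather}
\xi_\tau(x)=\xi_0+\Lambda_0\{G(\mu(x))-G(u_0)\}-\delta Q_n(t(x)),\label{xi}\\
\int p\,d\nu_\theta=1,\qquad\int p\{Q(t)-\theta\}\,d\nu_\theta=q_0 .\label{first}
\end{gather}

\subsection{Membership and separation}

We use three versions of these constructions.

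\emph{The free version} (I and II) takes $\mu\equiv u_0$. By \eqref{first}, \eqref{small} and Chebyshev's inequality over the independent cubes,
\[
\int p(x)\,\bar x\,\{Q_n(t(x))-q_0-\theta(x)\}\,dx=o_p(1).
\]
By \eqref{xi}, $\beta_\tau$ is then within $o_p(\delta)$ of the coefficient vector of the affine function $\xi_0-\delta q_0-\delta\theta(x)$.

\emph{The linear version} (II, III, and I when $r\ge1+\gamma$) takes
\begin{equation}\label{mu}
\mu(x)=G^{-1}\big[G(u_0)+(\delta/\Lambda_0)\{Q_n(t(x))-\theta(x)\}\big].
\end{equation}
Then $\xi_\tau(x)=\xi_0-\delta\theta(x)$ for every $x$, so \eqref{lin} holds exactly. In this version we take $a>(1-\alpha)/2$. This is possible by the remark after \eqref{small}, and it makes $n\delta^2\lambda$ a negative power of $n$ up to a constant.

\emph{The lattice version} (I, for any noninteger $r$) also uses \eqref{mu}, but with $u_0=u$ and with $X$ uniform on the centres $x_j$. Now $\delta/\Lambda_0=u^r=o(u_0)$. Again \eqref{lin} holds exactly, and there is no further restriction on $a$.

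In every version the values of $\beta_{\tau,i}$ under the two priors concentrate, up to $o_p(\delta)$, at two points a distance $\delta\theta_*$ apart.

We check {\bf C1}--{\bf C3}. Whenever \eqref{mu} is used, $\delta/\Lambda_0\lesssim u$. So each $F(y|\cdot)$ is a constant plus $u$ times a function of $(t(x),\theta(x))$ with bounded derivatives. Its H\"older constant is $O\{u(\lambda\ell)^{-s}\}=o(1)$, which gives {\bf C1}. Next, $|Y|\le Ccu^{-\gamma}$ and $P(|Y|>4c\mid X=x)\le Cu$, with $C$ independent of $c$. For small $c$, the second bound gives {\bf C2} at probability levels at least $Cu$, and the first gives it at smaller levels. Finally, {\bf C3} holds for regular designs, and it holds for the lattice when $n$ is large.

\subsection{The mixtures merge}

Consider two independent Poisson processes: a labeled one with intensity $4np(x)\,dx\,F(dy|x)$, and an unlabeled one with intensity $4Mp(x)\,dx$. In the lattice version, $dx$ denotes the uniform law on the centres. With probability tending to one, the processes contain at least $n$ and $N$ points. Given the counts, the points are independent draws from the required laws. It therefore suffices to prove the lower bound in this Poisson experiment.

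Under each prior the cubes are independent. On one cube, write the combined intensity as $(1+g)\mathsf m$, where $\mathsf m$ corresponds to $p=1$, $t=0$ and $\mu=u_0$. Inspection of the atoms of $Y$ shows that $g$ is bounded and that $g\ge-3/4$ for large $n$. Norms below are in $L^2(\mathsf m)$. It is enough to show that, uniformly over the cubes,
\begin{equation}\label{goal}
\ell^{-d}\mathcal D\lesssim n^{-b}\qquad\text{for some }b>0 .
\end{equation}
Indeed, apply Lemma \ref{lp} with $z=n^{b/2}$ and $q$ large. The squared Hellinger distances then sum to $o(1)$ over the cubes.

{\bf Simplifying the intensities.} The squared Hellinger distance between two Poisson laws is at most the squared $L^2$ distance between the square roots of their intensities. In the linear version, replace $\mu$ on the $j$th cube by
\[
u_0+\frac{\delta\{Q(t_j)-\theta(x_j)\}}{\Lambda_0G'(u_0)}\,\I(x\text{ is in the core}).
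\]
This affects only two atoms of $Y$, whose probabilities are bounded away from zero. The total squared Hellinger cost is $O\{n\delta^2(\lambda+\ell^2+u^2+\delta^2)\}=o(1)$.

In the lattice version, replace $\mu(x_j)$ by its Taylor polynomial of degree $K$ in $u^r\{Q(t_j)-\theta(x_j)\}$. The cost is $O(nu^{2r(K+1)-1})=o(1)$. Both bounds hold for every value of the latent variables, and hence for the mixtures. It remains to verify \eqref{goal} for the simplified intensities.

{\bf Construction I.} In every version, $g$ is a polynomial of degree at most $K$ in $(t_j,Q(t_j)-\theta(x_j))$, with coefficient functions common to both hypotheses. So the terms of $\mathcal D$ with $k\le K$ vanish. The unlabeled intensity is fixed. Each atom of $Y$ has probability at least of order $u$, and this changes by $O(u)$. Hence $\|g\|^2\lesssim nu\ell^d\asymp n^{-\alpha}$. Therefore $\mathcal D\lesssim n^{-\alpha K}$, and \eqref{goal} holds.

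{\bf Construction II.} Write $g=g_1+g_2$, where $g_1$ is the value of $g$ when $\mu\equiv u_0$. The probabilities of the atoms are affine in $t_j$, and they are multiplied by $p_j$. Thus $g_1$ is affine in $(p_j,p_jt_j)$, and $\|g_1\|^2\lesssim M\ell^d\asymp n^{-\alpha}$. In the free version $g_2=0$, so again $\mathcal D\lesssim n^{-\alpha K}$.

In the linear version, $g_2$ is $p_j\{Q(t_j)-\theta(x_j)\}$ times a fixed function that vanishes on the unlabeled part. Hence $\|g_2\|^2\lesssim n\ell^d\delta^2$. The term $k=1$ of $\mathcal D$ vanishes by \eqref{first}. For $2\le k\le K$, the means of $g_1^{\otimes k}$ agree, and
\[
\|g^{\otimes k}-g_1^{\otimes k}\|\le k\|g_2\|(\|g_1\|+\|g_2\|)^{k-1}.
\]
It follows that $\ell^{-d}\mathcal D\lesssim n\delta^2\lambda+\ell^{-d}n^{-\alpha K}$, which gives \eqref{goal}.

{\bf Construction III.} The term $k=1$ vanishes by \eqref{first} and the symmetry of $t_j$. Also $\|g\|^2\lesssim n\ell^du^2$. Thus $\ell^{-d}\mathcal D\lesssim n^2\ell^du^4\asymp n\delta^2\lambda$, and \eqref{goal} holds.

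\medskip
In every case, the two mixtures merge in total variation. An estimator of $\beta_{\tau,i}$ yields a test between $H_0$ and $H_1$ by choosing the nearer of the two limiting values. So the maximal probability that its error exceeds $\delta\theta_*/3$ is at least $1/2-o(1)$, and $n^{-a}$ is a lower rate.

The free versions prove (b), and the lattice version proves (c). If $s<s_\kappa$, at least one of the three ranges of $a$ is nonempty. The corresponding linear version then proves (a) with regular designs, except for Construction I with $r<1+\gamma$. In that case (a) follows from (c). \qed

\end{document}
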